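# The Reward Range and the Algorithmic Convergence of Median Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Kégl showed that LocMedBoost exceeds its target margin in $O(A^2\log n/\nu^2)$ iterations, where $n$ is the sample size, $A$ is the range of the base rewards, and $\nu$ is the excess of the edges over the target. We determine how far this bound can be improved. For rewards in $[1-A,1]$ with $A\ge2$, a target in $[0,1/2]$, small $\nu$ and large $n$, the worst-case number of iterations is

$$\Theta\Big(\big[\min\{A,n\}+n\log(1+A\nu/n)\big]\frac{\log n}{\nu^2}\Big).$$

If the base learner maximizes the edge, the growth for very large $A$ is of order $\log A/\log\log A$. We also show that capping the line search gives a bound in which the rank of the loss matrix replaces the range.

## 1 Introduction

MedBoost [2] and its localized variant LocMedBoost [1] return a weighted median of base regressors. Extending the analysis of marginal boosting [3], Kégl [1, Theorem 2] proved that the robust training error vanishes after about $A^2\log n/(2\nu^2)$ iterations. In classification $A=2$. In regression with the absolute or the squared cost, one wild prediction makes $A$ huge, and for linear base regressors $A$ is infinite. This paper asks how much the range really slows the algorithm down.

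The closest results concern packing linear programs, where $A$ is called the width. Multiplicative updates with small steps need $O(A\log n/\nu^2)$ iterations [4, 5], and a bound linear in $A$ also follows from the relative-entropy estimate behind [1, Lemma 1]. Klein and Young [6] proved this order optimal for oracle-based methods when $A/\nu^2\le n^{1/2-\Omega(1)}$. Garg and Könemann [7] obtained $O(n\log n/\nu^2)$ iterations for every width, using steps that change each weight by a factor of at most $1+O(\nu)$. Their analysis does not cover LocMedBoost, whose exact line search can change weights by arbitrary factors. Non-binary hypotheses are known to complicate the analysis of boosting: the margin guarantees for exact line search in [8] assume binary hypotheses, and [9] gives slow confidence-rated examples on non-separable data.

In Section 2 we replace $A^2$ by a quantity with three regimes. Up to constants, it is $A$ for $A\le n$, it stays at $n$ until $A=n/\nu$, and then it grows logarithmically. In Section 3 we show that all three regimes are attained. Section 4 treats base learners that maximize the edge. Even with such a learner, four distinct training points, and fixed $n$ and $\nu$, the number of iterations can be unbounded in $A$. In Section 5 we give bounds that do not involve $A$, and in which the factor $n$ of [7] is reduced to a rank.

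## 2 The LocMedBoost algorithm and the convergence result

Let the training set have $n\ge2$ points, at most $m$ of them distinct. One may always take $m=n$. Copies of a point keep equal weights, so we merge them. The index $i$ runs over the distinct points, and the initial weights satisfy $w_{1,i}\ge1/n$. Logarithms are natural, and inequalities between vectors are coordinatewise.

In iteration $t$ the base learner returns a regressor $h_t$ and a confidence function $\kappa_t\ge0$. Given a cost $C_\epsilon(y',y)\ge I\{|y-y'|>\epsilon\}$, the *rewards* and the *edge* are

$$r_{t,i}=\kappa_t(x_i)\big(1-2C_\epsilon(h_t(x_i),y_i)\big),\qquad \gamma_t=\langle w_t,r_t\rangle .$$

With robustness parameter $\varrho_t$, the algorithm chooses $\alpha_t$ to minimize

$$E_t(\alpha)=\sum_i w_{t,i}e^{\alpha(\varrho_t-r_{t,i})},$$

and sets $w_{t+1,i}=w_{t,i}e^{\alpha_t(\varrho_t-r_{t,i})}/E_t(\alpha_t)$. Our standing assumption is that, for some $\nu>0$,

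$$1-A\le r_{t,i}\le1,\qquad 0\le\varrho_t\le\gamma_t-\nu. \tag{1}$$

The upper bound on the rewards holds whenever $\kappa_t\le1$. If $E_t$ has no finite minimizer, all rewards are at least $\varrho_t$ and the algorithm halts. By a run of $T$ iterations we mean $T$ iterations with finite coefficients.

The output $f_T(x)$ is the median of the values $h_t(x)$ with weights $\alpha_t\kappa_t(x)$. Define the total coefficient, the average target, and the *minimum margin* by

$$S_T=\sum_{t\le T}\alpha_t,\qquad \bar\varrho_T=\frac1{S_T}\sum_{t\le T}\alpha_t\varrho_t,\qquad \mu_T=\min_i\frac1{S_T}\sum_{t\le T}\alpha_tr_{t,i}.$$

Let $\rho^*$ be the largest minimum margin of any convex combination of base hypotheses.

The *robust training error* $L^{(\rho)}(f_T)$ is defined in [1, (7)–(9)] through weighted quantiles. We need only the following consequence of that definition. Put

$$V_i^\pm=\frac1{S_T}\sum_{t\le T}\alpha_t\kappa_t(x_i)\big(1-2I\{\pm(h_t(x_i)-y_i)>\epsilon\}\big).$$

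Point $i$ is an error if $\min\{V_i^+,V_i^-\}<\rho$, and it is not an error if this minimum exceeds $\rho$. Both $V_i^\pm$ are at least the margin of the point, so $\mu_T>\rho$ implies $L^{(\rho)}(f_T)=0$.

We allow the margin to fall short of the target by a tolerance $\xi\ge0$. The case considered in [1] is $\xi=0$. With $\nu/0=\infty$, define

$$\Lambda=\min\Big\{\log\Big(1+\frac{A\nu}m\Big),\ \frac\nu\xi\Big\},\qquad W=\min\{A,m\}+m\Lambda. \tag{2}$$

**Theorem 1 (Sharpening of Theorem 2 in [1])** *Assume (1). After any run of $T>16\,W\log n/\nu^2$ iterations, $\mu_T>\bar\varrho_T-\xi$, and so $L^{(\bar\varrho_T-\xi)}(f_T)=0$.*

For example, suppose that $\gamma_t\ge\rho^*\ge\nu$ and $\varrho_t=\gamma_t-\nu$. Taking $\xi=\nu$, the margin exceeds $\rho^*-2\nu$ once $T>32\min\{A,m\}\log n/\nu^2$.

As in [7], the proof charges each iteration to the growth of some weights. The additional difficulty is that one long step can undo a great deal of growth. Write

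$$\ell_t=1-r_t,\qquad a_t=1-\varrho_t,\qquad \beta_t=a_t\alpha_t\le\alpha_t,\qquad p_t=-\log E_t(\alpha_t)\ge0.$$

We call $\ell_t$ the *loss vector*. Its entries lie in $[0,A]$. From (1), the update rule, and $E_t'(\alpha_t)=0$,

$$\langle w_t,\ell_t\rangle\le a_t-\nu,\qquad \langle w_{t+1},\ell_t\rangle=a_t\le1,\qquad w_{t+1}\ge e^{-\beta_t}w_t, \tag{3}$$

and $p_t=\sum_iw_{t+1,i}\log(w_{t+1,i}/w_{t,i})$.

Suppose that $\mu_T\le\bar\varrho_T-\xi$. At a point of minimum margin, unrolling the update gives $1\ge w_{T+1,i}\ge n^{-1}\exp(\xi S_T+\sum_tp_t)$. Hence

$$\sum_{t\le T}p_t+\xi S_T\le\log n. \tag{4}$$

**Lemma 1** *Let $b=\min\{\beta_t,1\}$. Then $p_t\ge-\log E_t(b/a_t)\ge\nu b/3$.*

*Proof.* Let $\phi(s)=E_t(s/a_t)=\sum_iw_{t,i}e^{s\lambda_i}$, where $\lambda_i=\ell_{t,i}/a_t-1\ge-1$. Then $\phi'(0)\le-\nu$, $\phi'(\beta_t)=0$, and $e^s\phi''(s)$ is nondecreasing. Chebyshev's integral inequality for the measure $e^{-s}ds$ on $[0,b]$ gives

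$$\frac{\int_0^bs\phi''(s)\,ds}{\int_0^b\phi''(s)\,ds}\ge\frac{\int_0^bse^{-s}ds}{\int_0^be^{-s}ds}=1-\frac b{e^b-1}\ge\frac b{2+b}\ge\frac b3 .$$

Therefore

$$-\log\phi(b)\ge1-\phi(b)=\int_0^{\beta_t}\min\{s,b\}\,\phi''(s)\,ds\ge\frac b3\int_0^{\beta_t}\phi''(s)\,ds\ge\frac{\nu b}3.\qquad\square$$

Let $\psi(x)=\log(1+Ax)$. Let $U_t^+$ and $U_t^-$ be the sums over $i$ of the positive and negative parts, respectively, of $\psi(w_{t+1,i})-\psi(w_{t,i})$.

**Lemma 2** *If (4) holds, then $\sum_{t\le T}U_t^+\le8W\log n/\nu$.*

*Proof.* Put $k=\min\{A,m\}$. If $b\ge0$ and $x'\ge e^{-b}x$, then $\psi(x)-\psi(x')\le b\min\{1,Ax\}$. When $x$ ranges over the coordinates of a probability vector, these bounds sum to at most $bk$. By (3) and $w_1\ge w_{T+1}/n$, it follows that

$$U_t^-\le k\beta_t,\qquad \sum_{t\le T}U_t^+\le\sum_{t\le T}U_t^-+k\log n. \tag{5}$$

If $\Lambda=\nu/\xi$, the claim follows from (5) and $\sum_t\beta_t\le\log n/\xi$.

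Otherwise $\Lambda=\log(1+A\nu/m)$, and it suffices to prove $U_t^-\le7Wp_t/\nu$. For $\beta_t\le1$ this follows from (5) and Lemma 1. Let $\beta_t>1$, so that $p_t\ge\nu/3$. The points with $w_{t+1,i}\ge w_{t,i}/2$ contribute at most $k\log2\le3kp_t/\nu$ to $U_t^-$.

For the other points, write $p_t=\sum_iw_{t,i}\,\chi(w_{t+1,i}/w_{t,i})$ with $\chi(x)=x\log x-x+1\ge0$. Since $\chi>1/7$ on $[0,1/2]$, their total $w_t$-weight is at most $7p_t$. By concavity and $7p_t/\nu\ge1$, they contribute at most

$$m\log\Big(1+\frac{7Ap_t}m\Big)\le\frac{7p_t}\nu\,m\Lambda .\qquad\square$$

*Proof of Theorem 1.* By (3), $\ell_{t,i}\le\min\{A,1/w_{t+1,i}\}$, so $A/(1+Aw_{t+1,i})\ge\ell_{t,i}/2$. Concavity of $\psi$ now gives

$$U_t^+\ge\sum_i\frac{A\,(w_{t+1,i}-w_{t,i})_+}{1+Aw_{t+1,i}}\ge\frac12\langle w_{t+1}-w_t,\ell_t\rangle\ge\frac\nu2 .$$

If $\mu_T\le\bar\varrho_T-\xi$, Lemma 2 yields $T\nu/2\le8W\log n/\nu$. $\square$

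## 3 The lower bound

In this section the robustness parameter is a constant $\varrho$, and the cost is $|y-y'|/\epsilon$ or $(y-y')^2/\epsilon^2$. For a sufficiently large universal constant $n_0$, assume

$$n\ge n_0,\quad 4\le m\le n,\quad A\ge2,\quad 0\le\varrho\le\tfrac12,\quad 0<\nu\le\tfrac1{250},\quad 0\le\xi\le\nu. \tag{6}$$

A *slow instance of length $T$* consists of:

- a training set of $n$ points, at most $m$ of them distinct;
- a finite set of base hypotheses with rewards in $[1-A,1]$ and $\rho^*=\varrho+\nu$;
- a base learner that always achieves an edge of at least $\rho^*$.

We require that LocMedBoost runs for $T$ iterations and that, for every $t\le T$, both $\mu_t<\varrho-\xi$ and $L^{(\varrho-\xi)}(f_t)>0$. For $\varrho=0$, the last condition implies that the ordinary training error $L^{(0)}(f_t)$ is positive.

**Theorem 2** *Under (6), there is a slow instance of length at least $c_0W\log n/\nu^2$, where $c_0>0$ is universal.*

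Thus Theorem 1 is tight simultaneously in $n$, $m$, $A$, $\nu$ and $\xi$. Taking $m=n$ and $\xi=0$ gives the formula in the abstract.

All our constructions leave one point wrong and keep the algorithm busy on the others. We first isolate this reduction. Put $\delta=5\nu\le1/50$.

An *inner run* takes place on at most $m-2$ *working points*, with positive integer multiplicities whose total lies in $[n/6,n/3]$. Its weight vector $u$ starts proportional to the multiplicities. Each step uses a vector $c$ from a finite set $\mathcal C$ of vectors with entries in $[0,A]$. The vector used must have an entry larger than $1$, and its *gap* $\Delta=1-\langle u,c\rangle$ must be at least $\delta$.

Let $\beta$ be the minimizer of $\sum_iu_ie^{\beta(c_i-1)}$, and let $e^{-q}$ be the minimum. The step replaces $u_i$ by $u_ie^{\beta(c_i-1)+q}$, after which the gap of $c$ is zero. The *price* of the step is $q+\xi\beta$. By Jensen's inequality $q\le\beta\Delta$, so

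$$q+\xi\beta\le\beta(\Delta+\xi). \tag{7}$$

**Lemma 3** *An inner run of $T$ steps with total price at most $\frac1{20}\log n$ yields a slow instance of length $T+1$. If every step uses a vector of maximum gap in $\mathcal C$, the base learner can be taken to maximize the edge.*

*Proof.* Let $a=1-\varrho$. Add one point $x_{\rm bad}$, and fill the training set with $n'\ge2n/3-1$ copies of a point $x_{\rm aux}$. All labels are zero. The base hypotheses have the following rewards.

| hypothesis | $x_{\rm bad}$ | $x_{\rm aux}$ | working point $i$ |
|---|---|---|---|
| opening | $-1$ | $1$ | $\varrho$ |
| flat | $\varrho+\nu$ | $\varrho+\nu$ | $\varrho+\nu$ |
| $c\in\mathcal C$ | $\varrho$ | $\varrho$ | $1-ac_i$ |

Away from $x_{\rm bad}$, a reward $r\le1$ is realized by confidence $1$ and a prediction of cost $(1-r)/2$. At $x_{\rm bad}$, the opening hypothesis has confidence $1/2$ and predicts above the tube with cost $3/2$. The other hypotheses predict zero there, with confidence equal to their reward. The flat hypothesis shows that $\rho^*\ge\varrho+\nu$, and the point $x_{\rm bad}$ shows equality.

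Initially, the edge of the opening hypothesis is $\varrho+(an'-1-\varrho)/n>\varrho+a/3$. All other edges are at most $\varrho+a/3$. We use the opening hypothesis first. Its coefficient satisfies $e^{2\alpha_1}=an'/(1+\varrho)$, so

$$\tfrac14\log n\le\alpha_1\le\tfrac12\log n.$$

Define the unnormalized weight of a point as its multiplicity times $\exp\sum_t\alpha_t(\varrho-r_{t,i})$. Comparing $\alpha_1$ with the choice $\alpha=\frac12\log n$ shows that the two added points now have total unnormalized weight at most $2n^{(1+\varrho)/2}\le2n^{3/4}$.

Next we use the hypotheses of the inner run. They leave these two unnormalized weights unchanged. Hence the line search reproduces the inner run with $\alpha=\beta/a$, and the edge of the opening hypothesis stays equal to $\varrho$.

The total unnormalized weight of the working points remains at least $(n/6)n^{-1/20}\ge2n^{3/4}$, so their share $\sigma$ of the weight is at least $1/2$. A vector of gap $\Delta$ has edge $\varrho+a\sigma\Delta$, which exceeds $\varrho+\nu$ if $\Delta\ge\delta$. This proves the claims about the edges. The share $\sigma$ decreases strictly during the inner run, so no weight vector recurs. On weight vectors outside this run, let the base learner maximize the edge.

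Finally, at every time $t\le T+1$ we have $\xi S_t\le(\frac1{500}+\frac1{10})\log n<\frac18\log n$. At $x_{\rm bad}$, therefore,

$$V^+=\varrho-\frac{(\varrho+1/2)\alpha_1}{S_t}\le\varrho-\frac{\log n}{8S_t}<\varrho-\xi .$$

The margin at this point is at most $V^+$. $\square$

The first construction accounts for the first term of $W$.

**Lemma 4** *There is an inner run of $\Omega(\min\{A,m\}\log n/\nu^2)$ steps and total price at most $\frac1{20}\log n$ that always uses a vector of maximum gap.*

*Proof.* Take $k=\lfloor\min\{A,m-2,n/6\}\rfloor\ge2$ working points of equal multiplicity. Put $K=k(1-\delta)$, and let $\mathcal C$ consist of $K$ times the unit coordinate vectors. The maximum gap is attained at a lightest point and is at least $\delta$.

A step changes $\sum_i\log u_i$ by $k(q-\delta\beta)$. This sum is largest at the initial uniform vector, so over the first $T$ steps

$$\sum q\le\delta\sum\beta. \tag{8}$$

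After a step, the chosen point has weight $\pi=1/K<0.53$. Reversing the update and summing the weights gives $q=F(K\beta)$, where

$$F(z)=\pi z+\log(1-\pi+\pi e^{-z}).$$

The function $F$ is convex, $F(0)=F'(0)=0$, and $F''\ge\pi(1-\pi)/e\ge\pi/6$ on $[0,1]$. Thus $F(z)\ge\pi z\min\{z,1\}/12$ for $z\ge0$.

Let $\bar z$ be the average of $K\beta$ over the $T$ steps. Jensen's inequality and (8) give $F(\bar z)\le\delta\pi\bar z$, so $\bar z\le12\delta$. The total price is at most $2\delta\sum\beta\le24\delta^2T/K$. Take $T=\lfloor K\log n/(480\delta^2)\rfloor$. $\square$

For the second term, we raise very small weights in many cheap steps, and then push them all down in one step. Assume $\Lambda\ge2$. Take $k=\lfloor\min\{m-3,n/6\}\rfloor\ge m/12$ *light* points, each of multiplicity $\lfloor n/(6k)\rfloor$. Add a *heavy* point, indexed by $0$, whose multiplicity is their total. The *odds* of light point $i$ are $z_i=u_i/u_0$. Put $Z=\sum_iz_i$, so that $u_0=1/(1+Z)$ and initially $Z=1$.

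We will choose *levels* $\zeta_1>\dots>\zeta_J$ with

$$\zeta_1=4\delta/k,\qquad e^{-\Lambda/2}\le\zeta_J/\zeta_1\le1/2. \tag{9}$$

By (2), $A\ge(m/\nu)(e^\Lambda-1)\ge2/\zeta_J$, so entries up to $2/\zeta_J$ are allowed.

The *reset vector* has entry $1+k\zeta_J$ at the heavy point and $0$ at the light points. Its gap is $u_0(Z-k\zeta_J)$. Its step multiplies all odds by a common factor and makes their sum $k\zeta_J$. This step has

$$q\le-\log u_0=\log(1+Z),\qquad \beta\le\log\frac Z{k\zeta_J}.$$

Using $\xi\Lambda\le\nu$ and $\xi\le\nu$, we obtain two facts.

- A reset in the initial state has gap at least $\delta$ and price at most $1$.
- A reset with $4\delta\le Z\le8\delta$ has gap at least $\delta$ and price at most $9\delta$.

*Proof of Theorem 2.* If $\Lambda<2$, then $m\Lambda\le2\min\{A,m\}$, and Lemmas 3 and 4 suffice. Let $\Lambda\ge2$, and choose

$$\zeta_j=\zeta_1e^{-2\delta(j-1)},\qquad J=1+\lfloor\Lambda/(4\delta)\rfloor.$$

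These levels satisfy (9). Start with a reset, which makes all odds equal to $\zeta_J$.

Suppose that light point $i$ has odds $\zeta_{j+1}$ and weight $\pi\le4\delta$. Let $\pi'$ be the weight it would have if its odds were $\zeta_j$ and the other odds were unchanged. Use the vector with entry $1/\pi'\le2/\zeta_J$ at $i$ and zero elsewhere. Its step produces exactly this change, with

$$\Delta=(1-\pi)(1-e^{-2\delta})\in[\delta,2\delta],\qquad \beta=2\delta\pi'\le2\delta\zeta_j .$$

In $k(J-1)$ such steps, we raise all odds to $\zeta_1$. These steps have

$$\sum\beta\le\frac{2\delta k\zeta_1}{1-e^{-2\delta}}\le5\delta,$$

so by (7) their total price is at most $15\delta^2\le\delta$. A reset then returns all odds to $\zeta_J$.

This cycle has $\Omega(m\Lambda/\nu)$ steps and price at most $10\delta$. We can repeat it $\lfloor(\frac1{20}\log n-1)/(10\delta)\rfloor$ times within the budget of Lemma 3. This gives a slow instance of length $\Omega(m\Lambda\log n/\nu^2)$. Take the longer of this instance and the one from Lemma 4. $\square$

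Every reward in Lemma 3 can also be realized with $\kappa\equiv1$. The statement about the minimum margin therefore holds for MedBoost as well. Localization is used only to keep the robust training error positive.

## 4 Maximizing the edge

The last construction uses the freedom to return any hypothesis of edge at least $\rho^*$, which is the assumption of Corollaries 1 and 2 in [1]. Call the base learner *exact* if it always maximizes the edge over a fixed base set. An exact learner reduces the dependence on very large ranges, but does not remove it.

**Theorem 3**

*(a) Under (6), there is a slow instance with an exact base learner of length $\Omega(\min\{A,m\}\log n/\nu^2)$. If $\Lambda\ge5$, there is also one of length*

$$\Omega\Big(\frac{m\log n}\nu\cdot\frac\Lambda{\log\Lambda}\Big).$$

*(b) Assume (1), an exact base learner, $\nu\le1/2$, and $\Lambda\ge\nu^{-2}$. If $\mu_T\le\bar\varrho_T-\xi$, then*

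$$T=O\Big(\frac{m\log n}\nu\cdot\frac\Lambda{\log\Lambda}\Big).$$

*All implied constants are universal.*

Both parts rest on a trade-off between the growth of the weights and the change in the best edge. A related trade-off appears in Radzik's analysis of Newton's method for fractional optimization [10].

*Proof of (a).* The first claim follows from Lemmas 3 and 4. For the second, use the heavy and light points above, with

$$\zeta_j=\frac{\zeta_{j-1}}{2j^2}\quad(j\ge2),\qquad b_j=16\delta\,\frac{j+1}{j+2}\quad(j\ge0).$$

Let $J$ be the largest index with $\zeta_J\ge e^{-\Lambda/2}\zeta_1$. Then $J\ge2$, (9) holds, and $J=\Theta(\Lambda/\log\Lambda)$. The sequence $b_j$ increases from $b_0=8\delta$ and satisfies $b_{l-1}(1-l^{-2})=b_{l-2}$.

Let $\mathcal C$ contain the reset vector and a vector $c^{i,j}$ for each light point $i$ and each $1\le j<J$. The vector $c^{i,j}$ has entry $1-b_j$ at the heavy point, $1+b_j/\zeta_j$ at $i$, and $1$ elsewhere. Its gap is

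$$u_0b_j(1-z_i/\zeta_j). \tag{10}$$

When this is positive, its step sets the odds of $i$ to $\zeta_j$ and multiplies the other odds by $e^{\beta b_j}$. Moreover, $\beta b_j\le\zeta_j\log(\zeta_j/z_i)$.

We always use a vector of maximum gap. Initially only the reset has positive gap, so it comes first. Consider a cycle that starts with all odds in $[\zeta_J/\sqrt2,\sqrt2\zeta_J]$, and assign level $J$ to every light point. We prove by induction that, until all light points reach level $1$:

1. Each step uses $c^{i,l-1}$ for a point $i$ of some level $l\ge2$. We then assign level $l-1$ to that point.
2. A point of level $l<J$ has odds in $[\zeta_l,\sqrt2\zeta_l]$, and a point of level $J$ has odds in $[\zeta_J/\sqrt2,2\zeta_J]$.

Assume the second property, and let $i$ have level $l\ge2$. By (10), the gap of $c^{i,l-1}$ is at least $u_0b_{l-1}(1-l^{-2})=u_0b_{l-2}\ge\delta$. The vectors $c^{i,j}$ with $j\le l-2$ have smaller gaps. Those with $j\ge l$ have nonpositive gaps, as do all the vectors belonging to a point of level $1$. Since $Z<8\delta$, the reset has gap less than $u_0b_0$. So the next step satisfies the first property.

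Each $c^{i,j}$ is thus used at most once in the cycle. Over the steps taken so far, including this one,

$$\sum\beta b_j\le k\sum_{j\ge1}\zeta_j\log\big(4(j+1)^2\big)=4\delta\sum_{j\ge1}\frac{2^{2-j}\log(2j+2)}{(j!)^2}\le14\delta. \tag{11}$$

Hence steps at other points increase the odds of a given point by a total factor of at most $e^{14\delta}<\sqrt2$. This preserves the second property.

After $k(J-1)$ steps, all odds lie in $[\zeta_1,\sqrt2\zeta_1]$. Only the reset has positive gap, and it restores the starting condition of the cycle. By (7) and (11), the price of the cycle is at most $28\delta+9\delta$. Lemma 3 therefore allows $\Omega(\log n/\nu)$ cycles, each of $\Omega(m\Lambda/\log\Lambda)$ steps. $\square$

*Proof of (b).* Let $g_t=\langle w_t,\ell_t\rangle\in[0,1]$. Exactness gives $g_s\le\langle w_s,\ell_t\rangle$ for all $s,t$. With (3), this implies $g_{t+1}\ge e^{-\beta_t}g_t\ge g_t-\min\{\beta_t,1\}$. Define

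$$\tau_t=g_t+2\sum_{s<t}\min\{\beta_s,1\}.$$

Then $\tau_{t+1}-\tau_t\ge\min\{\beta_t,1\}$. By Lemma 1 and (4), $0\le\tau_t\le8\log n/\nu$.

Put $\eta=\Lambda^{-3/4}/5$, and group the iterations by the value of $\lfloor\tau_t/\eta\rfloor$. This gives $N\le10\log n/(\nu\eta)$ blocks of consecutive iterations. For $t$ in a block $\{s,\dots,s'\}$, we have $B_t:=\sum_{j=s}^{t-1}\beta_j\le\eta$ and $g_t-g_s\le\eta$. The vectors

$$v_t=e^{B_t}w_t-(1-\eta)w_s$$

are nondecreasing in $t$ and start from $v_s=\eta w_s$. For $s\le t<s'$, exactness and (3) give

$$\langle v_t,\ell_t\rangle\le e^\eta g_t-(1-\eta)g_s\le4\eta,\qquad \langle v_{t+1}-v_t,\ell_t\rangle\ge\nu .$$

In particular, $\ell_{t,i}(\eta/A+v_{t,i})\le5\eta$. Thus $\Phi_t=\sum_i\psi(v_{t,i}/\eta)$ satisfies

$$\Phi_{t+1}-\Phi_t\ge\log\Big(1+\sum_i\frac{v_{t+1,i}-v_{t,i}}{\eta/A+v_{t,i}}\Big)\ge\log\Big(1+\frac\nu{5\eta}\Big)\ge\frac14\log\Lambda .$$

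On the other hand, $v_{s'}\le2w_{s'}$, so

$$\Phi_{s'}-\Phi_s\le m\log(2/\eta)+\sum_{t=s}^{s'-1}U_t^+.$$

Sum over the blocks and apply Lemma 2, noting that $W\le2m\Lambda$:

$$\frac{T-N}4\log\Lambda\le Nm\log\frac2\eta+\frac{16m\Lambda\log n}\nu .$$

The claim follows because $N\le50\Lambda^{3/4}\log n/\nu$. $\square$

## 5 Unbounded costs and capping the step

The bounds above depend on $m$ when $A$ is large. For structured base sets, a dimension can take its place. Say that a run has *dimension at most $R$* if either of the following holds:

- the loss vectors $\ell_t$ lie in a linear space of dimension $R$;
- they are coordinatewise squares of vectors in such a space.

The first condition holds when the matrix of losses has rank at most $R$, and so always with $R=m$. For MedBoost with the squared cost and affine base regressors on $\mathbb R^d$, the second holds with $R=d+2$.

**Theorem 4** *Consider a run of dimension at most $R$, with $r_{t,i}\le1$ and $0\le\varrho_t\le\gamma_t-\nu$. No lower bound on the rewards is required.*

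*(a) If $0<\xi\le1$ and $T>2R\log n/(\nu\xi)$, then $\mu_T>\bar\varrho_T-\xi$.*

*(b) Suppose that each coefficient found by the line search is replaced by $\min\{\alpha_t,1/(1-\varrho_t)\}$, both in the update and in the output. If $T>7R\log n/\nu^2$, then $\mu_T>\bar\varrho_T$ and $L^{(\bar\varrho_T)}(f_T)=0$.*

The proof uses the characteristic function of a cone, familiar from barrier methods [11], and a determinant potential of the kind used in [12].

*Proof.* We construct a positive function $G$ on positive weight vectors, homogeneous of degree at most $R$, such that for every $t$,

$$u'\ge u\quad\Longrightarrow\quad\frac{G(u')}{G(u)}\ge\frac{\langle u',\ell_t\rangle}{\langle u,\ell_t\rangle}. \tag{12}$$

In particular, $G$ is nondecreasing. Note that $\ell_t\ne0$, since the line search has a finite minimizer.

In the first case, let $\mathcal P$ be the cone of nonnegative vectors in the span of the $\ell_t$. Using Lebesgue measure on that span, put

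$$1/G(u)=\int_{\mathcal P}e^{-\langle u,v\rangle}\,dv.$$

The integral is positive and finite. Every line parallel to $\ell_t$ that meets $\mathcal P$ does so in a half-line $\{v+s\ell_t:s\ge0\}$ with $v\ge0$. The integral over this half-line is $\|\ell_t\|_2\,e^{-\langle u,v\rangle}/\langle u,\ell_t\rangle$. By Fubini's theorem, $\langle u,\ell_t\rangle/G(u)$ is nonincreasing in $u$, which is (12).

In the second case, let $G(u)$ be the determinant, in a fixed basis, of the quadratic form $Q_u(v)=\sum_iu_iv_i^2$ on the given space. All eigenvalues of $Q_{u'}$ relative to $Q_u$ are at least $1$, and the largest is at least the ratio on the right of (12). This proves (12) again.

Now put $u_t=\exp(\sum_{s<t}\beta_s)\,w_t$, where $\beta_s$ is $a_s$ times the coefficient actually used. The vectors $u_t$ are nondecreasing. By (3) and (12), each uncapped iteration multiplies $G(u_t)$ by at least $a_t/(a_t-\nu)\ge e^\nu$. Also $u_{T+1}\le n\exp(\sum_t\beta_t)\,u_1$. The number of uncapped iterations is therefore at most

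$$\frac R\nu\Big(\log n+\sum_{t\le T}\beta_t\Big). \tag{13}$$

If the conclusion of (a) fails, (4) gives $\sum_t\beta_t\le\log n/\xi$, and (13) gives $T\le2R\log n/(\nu\xi)$.

If the conclusion of (b) fails, (4) holds with $\xi=0$, because its derivation uses only the update rule. Lemma 1 covers the capped coefficient and gives $\sum_t\beta_t\le3\log n/\nu$. Capped iterations have $\beta_t=1$, so there are at most $3\log n/\nu$ of them. By (13), there are at most $4R\log n/\nu^2$ others. $\square$

Part (a) is tight in the parameter range (6): apply Theorem 2 with $m=R$ and sufficiently large $A$.

## 6 Conclusion

In the parameter range (6), the factor $A^2$ in the convergence bound of LocMedBoost can be replaced by $W$, and by nothing of smaller order. The logarithmic term comes from long line-search steps. Capping these steps gives a bound independent of the range.

The lower bounds concern the algorithm as stated in [1]. With confidences at most $1$, replacing the cost by the indicator of the tube makes $A\le2$, but gives up the margin guarantee for the original cost. For exact base learners, our bounds match when $\Lambda=O(1)$ and when $\Lambda\ge\nu^{-2}$. We have not determined the order between these two regimes.
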